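# Greedy FemtoCaching: The Exact Worst-Case Ratio for Large Caches and Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Greedy content placement in a FemtoCaching network is known to achieve half of the optimal delay saving. This guarantee ignores the fact that all users follow one popularity law. We determine how the worst case over all networks depends on that law. Let $\Phi(y)$ be the total popularity of the $y$ most popular files of an unbounded library. As the cache size grows, the worst-case ratio of greedy placement, against both the uncoded and the coded optimum, converges to
$$\sup_{t>0}\ \frac1{1+t}\ \liminf_{y\to\infty}\frac{\Phi(ty)}{\Phi(y)}.$$
For a Zipf exponent $\gamma\in(0,1)$ this equals $\gamma^\gamma(1-\gamma)^{1-\gamma}$, and for $\gamma\le1/2$ the value is exact at every cache size. Under a Zipf law, no algorithm that fills helpers irrevocably as they are deployed has a better ratio against the coded optimum. Both size assumptions are needed. The ratio is $1/2$ for one-file caches when $1/2\le\gamma<1$, and for the worst finite library when $0<\gamma\le1/2$. For uniform popularity on finite libraries, the worst-case ratio is $2-\sqrt2$.

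## I. Introduction

In the FemtoCaching model of Shanmugam, Golrezaei, Dimakis, Molisch and Caire [1], wireless helpers with overlapping coverage store popular files in order to shorten downloads. Optimal placement of whole files is NP-hard, while placement of fountain-coded fragments is a linear program. For whole files, the method recommended in [1] is the greedy algorithm, which obtains at least half of the optimal delay saving. The simulations there compare it with the coded optimum under a Zipf law with exponent $0.56$.

The factor $1/2$ holds for every monotone submodular objective. The caching objective has more structure, because all users value the files in the same known proportions. A helper whose best file is already available nearby can store the next file, which may be almost as popular. This suggests a question: *for a given popularity law, how bad can greedy placement be on the worst network?*

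We answer it for every popularity law, in the regime of large caches and an unbounded library. For Zipf laws the answer is
$$\kappa_\gamma=\gamma^\gamma(1-\gamma)^{1-\gamma}=2^{-H_2(\gamma)},$$
where $H_2$ is the binary entropy function. Greedy placement is therefore nearly optimal for nearly flat laws and for exponents close to $1$. The worst exponent is $1/2$, close to the one used in [1].

### A. Prior Work

The guarantee $1/2$ is due to Fisher, Nemhauser and Wolsey [2], and more elaborate algorithms achieve $1-1/e$ [3]. The curvature refinement of Conforti and Cornuéjols [4] returns to $1/2$ once a copy of a file can be made redundant by other copies. Uniform popularity with one-file caches is the Set $k$-Cover problem, for which Abrams, Goel and Plotkin [5] proved $1/2$ for a one-pass greedy rule and $1-1/e$ for random assignment. Recent work on exact placement concerns parameterized complexity [6], [7]. We know of no earlier determination of the greedy ratio as a function of a shared popularity law.

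The closest earlier result is that of Goemans, Li, Mirrokni and Thottan [8]. They bound the price of anarchy of a content distribution game by $2$ in general, and by about $1.45$ under Zipf demand when every player can serve every item. Their model has no overlapping user neighborhoods. In the online setting, Kapralov, Post and Vondrák [9] showed that $1/2$ is optimal for general coverage valuations unless NP = RP. Devanur and Jain [10] found the optimal ratios for online allocation with concave returns.

We borrow three ideas. Comparing with an optimum that has a different amount of resources follows the bicriteria analysis of Roughgarden and Tardos [11]. Our online instance uses the random elimination of [12], [10]. Its analysis uses a water-filling calculation of the kind found in geographic caching [13].

### B. Contributions

- **Guarantees.** For every popularity law, network and set of link delays, we bound the greedy saving in terms of the growth of $\Phi$ (Theorem 1). For Zipf laws we give explicit error terms for finite caches and libraries (Theorem 2).
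- **Exact ratio.** For an unbounded library, we prove that the bound is exact in the large-cache limit, for every popularity law (Theorem 3). It is also exact for one-pass greedy placement and for single-swap local optima. Theorem 4 shows that neither size assumption can be dropped.
- **Online placement.** Under a Zipf law, no online algorithm for whole files beats $\kappa_\gamma$ against the coded optimum, even with randomization and unlimited computation (Theorem 5).
- **Uniform popularity.** On finite libraries the worst-case ratio is $2-\sqrt2$ (Theorem 6), which is below the guarantee of random placement.

## II. Placement Model and Assumptions

There are $F$ files of equal size, with popularities $P_1\ge P_2\ge\dots>0$. Each helper stores $M\le F$ files. Only ratios of popularities matter, so we do not normalize them, and we allow $F=\infty$. Every example below with $F=\infty$ remains valid for a sufficiently large finite library.

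Let $\Phi(y)=P_1+\dots+P_y$. Extend $\Phi$ linearly between integers, with $\Phi(0)=0$ and $\Phi(y)=\Phi(F)$ for $y>F$. This function is concave.

A placement is a finitely supported nonnegative matrix $\mathbf R=[\rho_{f,h}]$, where $\rho_{f,h}$ is the amount of file $f$ stored at helper $h$. It is *uncoded* if its entries are $0$ or $1$.

Suppose a user has helpers with delays $\omega_{(1)}\le\dots\le\omega_{(k)}$, and write $\omega_{(k+1)}$ for its base station delay. In the model of [1], its delay saving on file $f$ is
$$\sum_{j=1}^k(\omega_{(j+1)}-\omega_{(j)})\min\Big\{1,\sum_{i\le j}\rho_{f,(i)}\Big\}.$$
Treat each term as a separate user. The total saving then takes the form
$$V(\mathbf R)=\sum_u w_u\sum_f P_f\min\Big\{1,\sum_{h\in N(u)}\rho_{f,h}\Big\},\tag{1}$$
with weights $w_u>0$ and nonempty helper sets $N(u)$. Conversely, every such objective arises when all helper links have the same delay. So (1) covers arbitrary link delays, and our examples lie in the equal-delay special case of [1].

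Put $\bar w=\sum_u w_u$ and $d=\max_u|N(u)|$. Let $C(m)$ be the supremum of $V$ over placements with column sums at most $m$. Thus $C(M)$ is the coded optimum. Let $\mathrm{OPT}\le C(M)$ be the uncoded optimum.

For an uncoded placement $\mathbf X$, let $A_u$ be the set of files stored in $N(u)$. The *marginal value* of file $f$ at helper $h$ is
$$\mu_{f,h}=P_f\sum_{u:\ h\in N(u),\ f\notin A_u}w_u .$$
We call an uncoded placement with full caches *myopic* if it is of one of three kinds.

1. **Greedy** [1]: repeatedly add a pair $(f,h)$ of largest marginal value among helpers with free space.
2. **Sequential greedy:** visit the helpers in any order, and give each its $M$ files of largest marginal value.
3. **Swap-optimal:** replacing one file at one helper never increases $V$.

Our guarantees hold for every way of breaking ties. Except in Theorem 6, our examples break ties toward the smaller file index.

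## III. Guarantees for Myopic Placement

We first compare a myopic placement with coded placements of a different cache size.

**Lemma 1.** *Every myopic placement $\mathbf X$ satisfies $C(tM)\le(1+t)V(\mathbf X)$ for all $t>0$.*

*Proof:* We find numbers $\lambda_h$ such that, in the final placement,
$$\mu_{f,h}\le\lambda_h\ \text{ for all }f,h,\qquad M\sum_h\lambda_h\le V(\mathbf X).$$
For the two greedy rules, let $\lambda_h$ be the smallest gain obtained when adding a file to $h$. Marginal values never increase, and the gains sum to $V(\mathbf X)$.

For a swap-optimal placement, let $\lambda_h$ be the smallest loss caused by deleting a file from $h$. Since $V$ is additive over files, swap-optimality gives the first inequality. Different deletions lose disjoint sets of user–file pairs, which gives the second.

Now let $\mathbf R$ have column sums at most $tM$. Bound the minimum in (1) by $1$ if $f\in A_u$, and by its second argument otherwise. Then
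$$V(\mathbf R)\le V(\mathbf X)+\sum_{f,h}\rho_{f,h}\mu_{f,h}\le(1+t)V(\mathbf X).\qquad\blacksquare$$

Next we show that the coded optimum of any network scales with the cache size at least as well as $\Phi$ does. This is where the shared popularity law is used.

**Lemma 2.** *Let $t,\phi>0$ and $E\ge0$ satisfy $\Phi(ty)\ge\phi\,\Phi(y)-E$ for $y=1,\dots,n$. If $\mathbf R$ uses only the first $n$ files and has column sums at most $M$, then $C(tM)\ge\phi V(\mathbf R)-E\bar w$.*

*Proof:* Let $Q_k=\Phi(tk)-\Phi(t(k-1))$ for $k\le n$. This sequence is nonincreasing, and the partial sums of $Q+Ee_1$ dominate those of $(\phi P_g)_{g\le n}$. By Fact A in the Appendix,
$$\phi P_g=(DQ)_g+ED_{g,1}$$
for a nonnegative matrix $D$ with row and column sums at most $1$.

Let $J_{k,f}$ be the length of $(t(k-1),tk]\cap(f-1,f]$, so that $Q=JP$. The matrix $\Pi=DJ$ has row sums at most $t$ and column sums at most $1$. Hence $\mathbf R'=\Pi^{\mathsf T}\mathbf R$ has column sums at most $tM$.

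Fix a user and put $\ell_g=\sum_{h\in N(u)}\rho_{g,h}$. Its saving per unit weight under $\mathbf R'$ is
$$\sum_fP_f\min\Big\{1,\sum_g\Pi_{g,f}\ell_g\Big\}\ge\sum_g(DQ)_g\min\{1,\ell_g\}\ge\phi\sum_gP_g\min\{1,\ell_g\}-E.$$
Summing over users proves the lemma. $\blacksquare$

**Theorem 1.** *Let $t,\phi>0$ and $E\ge0$ satisfy $\Phi(ty)\ge\phi\,\Phi(y)-E$ for all positive integers $y\le F$. On every network, every myopic placement satisfies*
$$V(\mathbf X)\ge\frac{\phi-E/\Phi(M)}{1+t}\,C(M).$$

*Proof:* Storing the first $M$ files everywhere gives $C(M)\ge\bar w\,\Phi(M)$. Combine this with Lemmas 1 and 2. $\blacksquare$

The choice $t=\phi=1$, $E=0$ recovers the factor $1/2$. For Zipf laws, a different $t$ is better unless $\gamma=1/2$.

**Theorem 2.** *Let $P_f=f^{-\gamma}$ with $0<\gamma<1$, put $\beta=1-\gamma$, and let $\mathbf X$ be myopic.*

1. *If $\gamma\le1/2$ and $F=\infty$, then $V(\mathbf X)\ge\kappa_\gamma C(M)$.*
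2. *If $\gamma\le1/2$, $F<\infty$ and $n=\lfloor\gamma F/\beta\rfloor>dM$, then $V(\mathbf X)\ge(1-dM/n)\,\kappa_\gamma C(M)$.*
3. *If $\gamma>1/2$, then $V(\mathbf X)\ge\big(\kappa_\gamma-\frac{1}{\beta M^\beta}\big)C(M)$ for every $F$.*

*Proof:* Take $t=\beta/\gamma$ and $\phi=t^\beta$, so that $\phi/(1+t)=\kappa_\gamma$.

Suppose $\gamma\le1/2$, so $t\ge1$. The inequality $(1+1/k)^{-\gamma}\ge1-\gamma/k$ gives $kP_{k+1}-(k-1)P_k\ge\beta P_k$. Summing gives $kP_{k+1}\ge\beta\Phi(k)$, and hence $y\Phi'(y)\ge\beta\Phi(y)$ at every noninteger $y<F$. Therefore $\Phi(ty)\ge t^\beta\Phi(y)$ whenever $ty\le F$. Part 1 follows from Theorem 1.

For part 2, take any coded placement. At each helper, remove the content of all files of rank above $n-dM$, and spread the same amount evenly over files $n-dM+1,\dots,n$. No user sees more than one unit of any of these files. The saving is therefore multiplied by at least $P_n/P_{n-dM+1}\ge1-dM/n$. Since $tn\le F$, Lemmas 1 and 2 apply to the new placement with $E=0$.

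For part 3, use $((1+y)^\beta-1)/\beta\le\Phi(y)\le y^\beta/\beta$ for $y\le F$. As $t<1$, Theorem 1 applies with $E=1/\beta$, and $\Phi(M)\ge M^\beta$. $\blacksquare$

## IV. Worst-Case Networks

For an unbounded library, define
$$\kappa(P)=\sup_{t>0}\frac1{1+t}\liminf_{y\to\infty}\frac{\Phi(ty)}{\Phi(y)}.$$
This number lies in $[1/2,1]$. We now construct networks on which greedy placement achieves no more than $\kappa(P)$, up to an arbitrarily small error.

### A. Forcing the Order of the Helpers

The greedy algorithm chooses its own order of helpers. In the worst case this freedom is worthless.

**Lemma 3.** *For every sequential greedy run, there is a network on which the greedy algorithm, breaking ties between files in the same way, obtains the same value, and on which $\mathrm{OPT}$ is no smaller.*

*Proof:* Number the helpers in the order of the run. Replace helper $i$ by $\nu^i$ copies, for a large integer $\nu$. Replace each user by one user for every way of selecting one copy of each of its helpers, and divide its weight equally among them. Copying a placement preserves its value, so $\mathrm{OPT}$ does not decrease.

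Suppose the copies of helpers $1,\dots,i-1$ have been filled as in the run. The marginal values at a copy of helper $i$ are then $\nu^{-i}$ times the original ones, and different copies share no users. Every later helper has marginal values at most $\nu^{-i-1}P_1\bar w$.

Choose $\nu$ so that $P_1\bar w/\nu$ is below every positive gain of the run. Greedy then makes all the positive-gain choices of helper $i$, in every copy, before turning to helper $i+1$. Choices of zero gain are postponed to the end and change nothing. $\blacksquare$

### B. A Chain of User Populations

Fix $M$, and assume $P_f\to0$. Divide the files into blocks $B_k=\{(k-1)M+1,\dots,kM\}$. Let $a_k$ and $b_k$ be the largest and smallest popularities in $B_k$. Let $\Psi$ be the piecewise linear function with $\Psi(k)=a_1+\dots+a_k$. Since $a_k\ge b_k\ge a_{k+1}$,
$$\sum_k(a_k-b_k)\le P_1,\qquad \Phi(My)\le M\Psi(y)\le\Phi(My)+MP_1.\tag{2}$$

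A *population* is a triple $(w,y,K)$ of a weight $w>0$ and integers $y\ge1$, $K\ge0$. Its *level* is $\theta=a_{K+1}$, and we require $a_k>\theta$ for $k\le K$. Define its
$$\text{supply }\ w\sum_{k\le K}(a_k-\theta),\qquad\text{demand }\ w\theta y,\qquad\text{worth }\ w\Psi(y).$$
A *generation* is a finite set of populations. For generation $j$, write $S_j,D_j,Z_j$ for its total supply, demand and worth, and $m_j$ for its total weight.

The idea is as follows. Greedy gives a population randomly incomplete access to the first $K$ blocks, just enough to reduce all its marginal values to $\theta$. Each of its users also has up to $y$ further helpers, which could serve it well. Greedy assigns those helpers to the next generation, whose users need much less popular files.

**Lemma 4.** *Let $0<\epsilon<1/4$. Choose generations $1,\dots,n$ in turn. For $j\ge2$, suppose that $S_j=D_{j-1}$ and that $m_j$ is below a positive threshold determined by $\epsilon$ and the earlier generations. Then there are a network and a sequential greedy run, with output $\mathbf X$, such that no user sees a file twice and*
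$$V(\mathbf X)\le(1+4\epsilon)M\sum_{j\le n}S_j,\qquad
\mathrm{OPT}\ge(1-2\epsilon)\sum_{j<n}\ \sum_{(w,y,K)\text{ in generation }j}w\,\Phi(My).$$

*Proof:* Put $L_1=0$. For $j\ge2$, choose an integer $L_j\ge L_{j-1}$ such that every population of generation $j-1$ satisfies $K\le L_j$ and $a_{L_j+1}<\epsilon\theta$. The threshold on $m_j$ is given by
$$m_j(\Psi(L_j)+P_1)\le\epsilon S_j,\qquad m_jP_1\le\epsilon w\theta\ \text{ for every population of generation }j-1.\tag{3}$$

We describe each population by a random user. The network has one user for each outcome, with weight $w$ times the probability of that outcome.

*Home helpers.* A population of generation $j$ has one *home helper* for each index $k\le\max\{L_j,K\}$. For $k\le L_j$, all its users are adjacent to this helper. For $L_j<k\le K$, we call it a *main helper*, and a user is adjacent to it independently with probability
$$q_k=\min\{1,\ (1+\epsilon)(1-\theta/a_k)\}.$$
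The home users of a main helper have weight $x=wq_k$. Define its *strength* as $s=xb_k$.

We have $q_kb_k\ge(a_k-\theta)-(a_k-b_k)$. By (2) and (3), the main helpers of generation $j\ge2$ have total strength at least $(1-\epsilon)D_{j-1}$. Those with any one index $k$ have total strength at most $m_jP_1$.

*Guests.* For every population $(w',y',K')$ of generation $j-1$, with level $\theta'$, form $y'$ groups of main helpers of generation $j$. All groups are disjoint, helpers with the same index stay together, and each group has strength between $(1-2\epsilon)w'\theta'$ and $(1-\epsilon)w'\theta'$. By (3), the groups can be filled one after another.

A user of that population becomes a *guest* of at most one helper in each of its groups. It chooses a helper of strength $s$ with probability $s/(w'\theta')$, independently of its other choices. The guests of a main helper thus have weight $v=s/\theta'$, or $v=0$ if it belongs to no group. By the choice of $L_j$,
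$$v<\epsilon x.\tag{4}$$

*The greedy run.* Order the helpers by generation, and within a generation by increasing index. We show by induction that each helper of index $k$ stores $B_k$. This is immediate for helpers that are not main, because their users already see exactly the earlier blocks.

Consider a main helper of index $k$ in generation $j$. None of its users sees $B_k$ yet. Each $f\in B_k$ therefore has marginal value $(x+v)P_f\ge(x+v)b_k$. No file in a later block has a larger marginal value.

If the helper has guests, their home helpers have already been filled. A guest misses a file $f$ with probability at most $\theta'/P_f$, so the guests contribute at most $v\theta'=s$ to the marginal value of any file. Now take $f\in B_{k'}$ with $k'<k$. There are two cases.

- If $k'\le L_j$ or $q_{k'}=1$, all home users see $f$. Its marginal value is $0$ if $v=0$, and at most $s=xb_k$ otherwise. Both are less than $(x+v)b_k$.
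- Otherwise, its marginal value is at most
$$x\,a_{k'}(1-q_{k'})+v\,a_{k'}=(x+v)\theta-(\epsilon x-v)(a_{k'}-\theta).$$
By (4), this is less than $(x+v)\theta\le(x+v)b_k$.

So the helper stores $B_k$. The helpers of any one user have distinct indices, so no user sees a file twice.

*The two values.* The helpers of generation $j$ that are not main gain at most $Mm_j\Psi(L_j)\le\epsilon MS_j$ in total. A main helper gains at most
$$M(x+v)a_k\le M(1+\epsilon)^2w(a_k-\theta).$$
Summing gives the bound on $V(\mathbf X)$.

For the bound on $\mathrm{OPT}$, let every helper in the $g$th group of a population store $B_g$. Each user of that population then sees each of its first $y$ blocks with probability at least $1-2\epsilon$. $\blacksquare$

### C. The Exact Ratio

To repeat the construction many times, we need generations whose supply equals their demand.

**Lemma 5.** *Suppose $P_f\to0$ and $\Phi(y)\to\infty$. For every $\epsilon>0$, there are generations of arbitrarily small total weight with supply $1$, demand $1$ and worth at least $1/(\kappa(P)+\epsilon)$.*

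*Proof:* By (2), replacing $\Phi$ by $\Psi$ and restricting $y$ to integers does not change $\kappa=\kappa(P)$. Fix $y_0$, $T$ and $\epsilon'>0$. For every $t\in[0,T]$, there is an integer $y\ge y_0$ with
$$\Psi(ty)/\Psi(y)<(\kappa+\epsilon')(1+t).$$
By compactness, finitely many values $y_i$ suffice. Fact B then gives weights $w_i$ such that $\psi(t)=\sum_iw_i\Psi(ty_i)$ satisfies $\psi(1)=1$ and $\psi(t)\le(\kappa+\epsilon')(1+t)$ on $[0,T]$.

The ratio $\psi(t)/t$ is nonincreasing and tends to zero. Hence $r=\max_{t>0}\psi(t)/(1+t)$ is attained at some $t^*$, and
$$1/2\le r\le(\kappa+\epsilon')(1+1/T).$$
Choose $\epsilon'$ and $T$ so that the right side is at most $\kappa+\epsilon$.

The line $r(1+t)$ supports $\psi$ at $t^*$, so $r$ is a convex combination of the two one-sided derivatives there. Split each term of $\psi$ in the same proportions. We obtain
$$r=\sum_iw_i\theta_iy_i,$$
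where $\theta_i$ is a one-sided slope of $\Psi$ at $t^*y_i$. Let $K_i$ be the least index with $a_{K_i+1}=\theta_i$. Then
$$\Psi(t^*y_i)=\sum_{k\le K_i}(a_k-\theta_i)+\theta_it^*y_i .$$
The populations $(w_i,y_i,K_i)$ therefore have demand $r$, supply $\psi(t^*)-t^*r=r$, and worth $1$. Divide all weights by $r$. The total weight is then at most $2/\Psi(y_0)$, which tends to zero as $y_0$ grows. $\blacksquare$

Let $r_M$ and $\hat r_M$ be the infima of $V(\mathbf X)/\mathrm{OPT}$ and $V(\mathbf X)/C(M)$ over all networks and all greedy outputs $\mathbf X$.

**Theorem 3.** *For every popularity law on an unbounded library,*
$$\hat r_M\le r_M\le\kappa(P)\ \text{ for all }M,\qquad\lim_{M\to\infty}\hat r_M=\lim_{M\to\infty}r_M=\kappa(P).$$
*The same holds for sequential greedy and for swap-optimal placements. For $P_f=f^{-\gamma}$ we have $\kappa(P)=\kappa_\gamma$ if $0<\gamma<1$, and $\kappa(P)=1$ if $\gamma\ge1$. If $0<\gamma\le1/2$, then $\hat r_M=r_M=\kappa_\gamma$ for every $M$.*

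*Proof:* We begin with the upper bound. If $\Phi$ is bounded or $P_f\not\to0$, then $\kappa(P)=1$ and there is nothing to prove. Otherwise, apply Lemma 4 to $n$ generations from Lemma 5, each with $m_jP_1\le\epsilon$. By (2),
$$\frac{V(\mathbf X)}{\mathrm{OPT}}\le\frac{(1+4\epsilon)\,n}{(1-2\epsilon)(n-1)\big(\frac1{\kappa(P)+\epsilon}-\epsilon\big)}.$$
Let $n\to\infty$ and $\epsilon\to0$. This settles sequential greedy, and Lemma 3 transfers the bound to greedy.

The placement of Lemma 4 is also swap-optimal. No user sees a file twice, so deleting a file loses exactly what adding it gained. That gain was at least the marginal value of every file left out of that helper.

For the lower bound, first suppose $\Phi$ is unbounded. Fix $t$ and $0<\phi<\liminf_y\Phi(ty)/\Phi(y)$. The hypothesis of Theorem 1 holds with some finite $E$, and $E/\Phi(M)\to0$. Thus $\liminf_M\hat r_M\ge\phi/(1+t)$.

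If $\Phi$ is bounded, then $C(tM)\ge\bar w\,\Phi(tM)$ and $C(M)\le\bar w\,\Phi(\infty)$. Lemma 1 gives $\liminf_M\hat r_M\ge1/(1+t)$ for every $t>0$.

For a Zipf law with $\gamma<1$, we have $\Phi(ty)/\Phi(y)\to t^{1-\gamma}$, and $t^{1-\gamma}/(1+t)$ is largest at $t=(1-\gamma)/\gamma$. For $\gamma\ge1$ the limit is $1$. The last claim follows from Theorem 2. $\blacksquare$

### D. The Two Ends of the Library

Theorem 2 needs large caches when $\gamma>1/2$, and a large library when $\gamma<1/2$. Without these conditions, its improvement over $1/2$ disappears.

**Theorem 4.** *Let $P_f=f^{-\gamma}$. The infimum of the greedy ratio against $\mathrm{OPT}$ equals $1/2$ in each of the following cases:*

1. *$1/2\le\gamma<1$, $M=1$ and $F=\infty$;*
2. *$0<\gamma\le1/2$, $M$ is any fixed cache size, and the infimum is also taken over finite $F$.*

*Proof:* The lower bound is Lemma 1 with $t=1$. For the upper bound, use Lemmas 3 and 4 with generations consisting of one population $(w,K,K)$. Its worth equals its supply plus its demand. As $K\to\infty$, its ratio of demand to supply tends to $(1-\gamma)/\gamma$, and the weight needed for a given supply tends to zero.

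In case 1, replace the first generation by $(1,1,0)$. It has $S_1=0$ and $Z_1=D_1$. Hence
$$\sum_{j<n}Z_j=\sum_{j<n}(S_j+S_{j+1})=2\sum_{j\le n}S_j-S_n.$$
Since $(1-\gamma)/\gamma\le1$, we can arrange that $S_n\le2S_j$ for all $j\ge2$. The term $S_n$ is then negligible as $n\to\infty$.

In case 2, end the library at $F=K_nM$, where $K_n$ is the parameter of the last population, and set $a_{K_n+1}=0$. That population has level zero, and the proof of Lemma 4 is unchanged. Greedy gives it every file.

Append $K_n$ helpers adjacent to exactly its users. They add nothing to the greedy value, but they let the comparison placement give it every file as well. The total worth collected is then
$$\sum_{j\le n}Z_j=2\sum_{j\le n}S_j-S_1.$$
Since $(1-\gamma)/\gamma\ge1$, we can arrange that $S_1\le2S_j$ for all $j$. So $S_1$ is negligible as $n\to\infty$, and the additive errors from (2) vanish as the parameters $K$ grow. $\blacksquare$

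## V. Online Content Placement

Suppose the users and their weights are known, but the helpers are deployed one at a time. Each new helper reveals its users and must be filled irrevocably with $M$ whole files. Sequential greedy is an algorithm of this kind.

**Theorem 5.** *Let $P_f=f^{-\gamma}$ with $0<\gamma<1$ and $F=\infty$. For every $M$, every $\epsilon>0$ and every randomized online algorithm, there is a network on which $\mathbb E\,V(\mathbf X)\le(\kappa_\gamma+\epsilon)\,C(M)$.*

By Theorem 2, sequential greedy is therefore an optimal online algorithm against the coded optimum. This holds for every $M$ if $\gamma\le1/2$, and as $M\to\infty$ otherwise.

*Proof:* Put $\beta=1-\gamma$. Fix a rational $q\in(0,1)$ and an integer $T\ge2$. Let $\Lambda=q^{-1/\beta}$, and choose $n_1$ so that $n_\tau=n_1q^{\tau-1}$ is an integer for $\tau\le T$.

*The network.* There are $n_1$ classes of users and $T$ rounds. All classes are alive in round $1$. The classes alive in round $\tau+1$ form a uniformly random $n_{\tau+1}$-subset of those alive in round $\tau$. Round $\tau$ brings $\lceil Yn_\tau\Lambda^\tau\rceil$ helpers.

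Class $j$ has scale $k_j=k_1\eta^{-2(j-1)}$ and total weight $k_j^{-\beta}$. A user of this class is a vector with one bit per helper. Its weight is proportional to the probability of that vector when the bits are independent with mean $p_j=k_j/Y$. A helper is adjacent to the users of living classes whose corresponding bit is $1$.

All $o(1)$ terms below refer to the limits $Y\to\infty$, then $k_1\to\infty$, then $\eta\to0$. The total number of helpers is at most $cY$, where $c$ depends only on $q$, $T$ and $n_1$.

*The value of one class.* Assign to class $j$ the band of ranks $(\eta k_j,k_j/\eta]$. These bands are disjoint. Files below the band contribute at most $\eta^\beta/\beta$ to the class, and files above it contribute at most $cM\eta^\gamma$. Both terms are $o(1)$.

For the files inside the band, we use the inequality
$$\sum_ff^{-\gamma}(1-e^{-\xi_f})\le\frac{\gamma^\gamma}{\beta}\Big(\sum_f\xi_f\Big)^\beta,\qquad\xi_f\ge0.\tag{5}$$
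To prove it, let $K=\sum_f\xi_f/\gamma$ and $\theta=K^{-\gamma}$. The maximum of $P(1-e^{-\xi})-\theta\xi$ over $\xi\ge0$ is $P-\theta-\theta\ln(P/\theta)$ for $P\ge\theta$, and zero otherwise. It is nondecreasing in $P$. So the left side of (5) is at most
$$\theta\gamma K+\int_0^K\big(x^{-\gamma}-\theta-\theta\gamma\ln(K/x)\big)\,dx=\frac{\gamma K^\beta}{\beta},$$
which equals the right side.

Let $z_j$ count the stored copies of files in band $j$ at helpers that arrive while class $j$ is alive. A file with $i$ such copies reaches a fraction $1-(1-p_j)^i$ of the class. By (5), the class receives at most
$$(1+o(1))\frac{\gamma^\gamma}{\beta}\Big(\frac{z_j}{Y}\Big)^\beta+o(1).$$

*The online value.* Consider the $(1-q)n_\tau$ classes whose last round is $\tau<T$. Given the history through round $\sigma\le\tau$, each class alive in that round is among them with probability $(1-q)n_\tau/n_\sigma$. The expected average of $z_j/Y$ over these classes is therefore at most
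$$(1+o(1))M\sum_{\sigma\le\tau}\Lambda^\sigma\le(1+o(1))\frac{M\Lambda^\tau}{1-\Lambda^{-1}}.$$
The same bound holds for the $n_T$ classes that reach round $T$. Since $n_\tau\Lambda^{\beta\tau}=n_1/q$, Jensen's inequality gives
$$\mathbb E\,V(\mathbf X)\le\big((T-1)(1-q)+1\big)\frac{n_1}{q}\,\frac{\gamma^\gamma}{\beta}\Big(\frac{M}{1-q^{1/\beta}}\Big)^\beta+o(1).$$

*The coded optimum.* For $\tau<T$, divide the helpers of round $\tau$ equally among the classes whose last round is $\tau$. Each such class $j$ receives $m=(1+o(1))Y\Lambda^\tau/(1-q)$ helpers. Let each of them store a fraction $M/K$ of each of the first $K=\lceil Mp_jm\rceil$ files.

A user of the class sees a binomial number of these helpers, with mean $p_jm\to\infty$. The class thus receives $(1-o(1))k_j^{-\beta}\Phi(K)$. For every outcome of the random elimination,
$$C(M)\ge(T-1)(1-q)\frac{n_1}{q}\,\frac1\beta\Big(\frac{M}{1-q}\Big)^\beta-o(1).$$
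As $T\to\infty$, the ratio of the two bounds tends to
$$\gamma^\gamma\Big(\frac{1-q}{1-q^{1/\beta}}\Big)^\beta .$$
This tends to $\gamma^\gamma\beta^\beta$ as $q\to1$. Averaging over the elimination shows that some fixed network satisfies the claim. $\blacksquare$

## VI. Uniform Popularity

The construction in Section IV needs files of very different popularities. A finite library with uniform popularity has none, and a different constant appears.

**Theorem 6.** *Under uniform popularity on any finite library, greedy and sequential greedy satisfy $V(\mathbf X)\ge(2-\sqrt2)\,C(M)$ for every $M$. With $M=1$, $F\to\infty$ and worst-case tie-breaking, the constant is best possible for both rules, even against $\mathrm{OPT}$.*

*Proof:* Normalize $P_f=1/F$. For a user $u$, put $y_u=|N(u)|M/F$, and let $c_uF$ be the number of distinct files that it finally sees. Then $V(\mathbf X)=\sum_uw_uc_u$.

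Each gain is at least the average marginal value over all files at that helper. Just before the $i$th cache position in $N(u)$ is filled, the user sees at most $\min\{i-1,c_uF\}$ files. Summing over all steps gives
$$\sum_uw_uc_u\ge\sum_uw_u\int_0^{y_u}(1-\min\{s,c_u\})\,ds,$$
which is equivalent to
$$\sum_uw_u\big[(y_u-c_u)(1-c_u)-c_u^2/2\big]\le0.$$
Put $\bar y_u=\min\{1,y_u\}$ and $z_u=c_u/\bar y_u\in[0,1]$. The bracket is at least $\bar y_u\,g(z_u)$, where $g(z)=(1-z)^2-z^2/2$. This function is convex and decreasing on $[0,1]$, and it vanishes at $2-\sqrt2$. Jensen's inequality gives
$$V(\mathbf X)\ge(2-\sqrt2)\sum_uw_u\bar y_u\ge(2-\sqrt2)\,C(M).$$

For tightness, let $k$ be the least integer with $k(k-1)/2>(F-k)^2$, so that $k/F\to2-\sqrt2$. Create a helper $(\tau,f)$ for each time $\tau<T+F$ and each file $f$. Order the helpers by time.

For each starting time $s\le T$, create a random user of total weight $1$, adjacent to $(s+i-1,f_i)$ for $i=1,\dots,F$. Here $f_1,\dots,f_k$ are uniformly random distinct files, and each later $f_i$ is uniform among them. Storing the file congruent to $\tau$ modulo $F$ at every helper $(\tau,f)$ gives each user every file. Hence $\mathrm{OPT}=T$.

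We claim that, for $\tau\le T$, sequential greedy may store $f$ at $(\tau,f)$. Assume this holds at earlier times.

- A user at stage $i\le k$ lacks $f$, and lacks any other given file with probability $1-(i-1)/(F-1)$.
- A user at stage $i>k$ has $f$, and lacks any other given file with probability $(F-k)/(F-1)$.

The advantage of $f$ over any other file is thus a positive multiple of
$$\sum_{i\le\min\{k,\tau\}}(i-1)-\big(\min\{F,\tau\}-k\big)_+(F-k),$$
which is nonnegative by the choice of $k$. This proves the claim.

Every user with $s\le T-F+1$ therefore sees only $k$ files, so $V(\mathbf X)\le Tk/F+F$. Let $T\to\infty$ and then $F\to\infty$, and apply Lemma 3. $\blacksquare$

## VII. Numerical Values

The table lists the limiting ratio of Theorem 3 for several Zipf exponents.

| $\gamma$ | 0.1 | 0.2 | 0.3 | 0.5 | 0.56 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_\gamma$ | 0.722 | 0.606 | 0.543 | 0.500 | 0.504 | 0.606 | 0.722 | 0.820 |

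The ratio exceeds $1-1/e$ when $\gamma\le0.17$ or $\gamma\ge0.83$. In the second range, the error term of Theorem 2 decays slowly, so the table should not be read as a guarantee for moderate cache sizes.

At the exponent $0.56$ used in [1], the worst case is almost exactly $1/2$. The Zipf law alone therefore cannot explain the good simulated performance of greedy placement. Our examples have users of very large and very different degrees, which the simulated grids do not.

## VIII. Conclusion

For large caches and an unbounded library, we determined the worst-case ratio of greedy FemtoCaching for every popularity law. It depends only on how the cumulative popularity grows when the number of files is multiplied by a constant. For Zipf exponents in $(0,1)$ it equals $2^{-H_2(\gamma)}$, and no online placement of whole files improves on it against the coded optimum.

We have not determined the exact ratio for a fixed small user degree, or for $\gamma>1/2$ at a fixed cache size $M>1$. We also do not know whether Theorem 5 holds with the uncoded optimum as the benchmark.

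## Appendix: Basic Facts

**Fact A** (weak majorization [14, Ch. 2]). Let $x,z\in\mathbb R_+^n$ be nonincreasing, and suppose $\sum_{i\le k}x_i\le\sum_{i\le k}z_i$ for all $k$. Then $x=Dz$ for a nonnegative matrix $D$ whose row and column sums are at most $1$.

**Fact B** (a case of the minimax theorem [15]). Let $g_1,\dots,g_m$ be continuous concave functions on a compact interval. If $\min_ig_i(t)<0$ for every $t$, then some convex combination of the $g_i$ is negative on the whole interval.
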